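\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand*{\R}{\mathbb R}
\newcommand*{\E}{\mathbb E}
\newcommand*{\HH}{\mathcal H}
\newcommand*{\M}{\mathcal M}
\newcommand*{\PP}{\mathcal P}
\newcommand*{\DD}{\mathcal D}
\newcommand*{\SM}{\mathcal S}
\newcommand*{\one}{\mathbf 1}
\begin{document}

\title{Identifiability of Marked Hawkes Processes from Binned Marks: A Resonance Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marked Hawkes processes are often analysed by sorting the marks into $K$ bins. This paper asks whether the law of the binned process determines the marked process, up to merging and relabelling marks within a bin. We consider stationary linear processes of finite rate on general mark spaces, in which the delay between parent and child may depend on both hidden marks. For the class with exponential delays whose rates lie in a given Borel set, the answer is yes if and only if no rate is a sum of two or more rates. For a compact interval of rates, this means that the largest is less than twice the smallest. For the class with Omori delays whose parameters are bounded, the answer is always yes. These results hold for every $K$, including $K=1$, where only event times are seen. Some restriction on the delays is necessary. Every strictly subcritical process whose kernel dominates a fixed exponential kernel, including the temporal ETAS model, is the exact projection of a Hawkes process with an additional hidden mark and a different rate of directly triggered events.
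\end{abstract}

\section{Introduction}
Hawkes processes \cite{Hawkes} describe earthquakes, trades and other events that trigger further events. An event usually carries a mark, such as a magnitude or a volume, which affects the number of its offspring, their marks and their delays. The Epidemic Type Aftershock Sequence (ETAS) model \cite{Ogata} keeps only the first of these effects, although the decay of aftershock sequences has also been reported to depend on magnitude \cite{Ouillon}. A main attraction of such models is that they can be read as family trees. Fitted models are used to assign parents to earthquakes \cite{Zhuang} and to separate direct from indirect aftershocks \cite{Marsan}.

A convenient way to handle general mark dependence is to divide the mark space into $K$ bins and fit a $K$-variate Hawkes process \cite{BacryMuzy,Rambaldi}. Davis, Kresin, Baeumer and Wang \cite{Davis} call this a multivariate representation. They prove that it approximates the marked intensity as $K$ grows; see \cite{Baars,Uda} for related approximations. They also point out that binning discards information, so that identifiability is in question, and they show that the parameters of the $K$-variate model are identifiable. That result compares one $K$-variate model with another. It leaves open whether the binned data identify the marked process that produced them, and whether these data follow a $K$-variate Hawkes model at all.

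Two lines of work come close to these questions. In the first, types are hidden but the family tree is observed. The law of a graphon branching process determines the graphon up to fractional isomorphism \cite{Grebik,Hladky}, and multitype birth models have been studied through their metric trees \cite{Dragomir}. Our notion of equivalence, and the idea of replacing a mark by the law of its descendants, follow the graphon literature. A catalogue of events, however, does not show the tree.

In the second line of work the tree is hidden. Bonnet et al.\ \cite{Bonnet} identify an exponential Hawkes process superposed with Poisson noise, which is a parametric problem with two hidden types. Jung and Lee \cite{Jung} show that excitation and a hidden common signal can have the same second-order properties, and obtain local identification from third-order cumulants. Petrillo \cite{Petrillo} proves that an unmarked Hawkes process with a nonzero continuous kernel is a Cox process exactly when the kernel is exponential. We know of no earlier identifiability result that allows a hidden tree, a continuum of hidden marks, and delays depending arbitrarily on those marks.

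\subsection{Our contribution}
We call a class of marked Hawkes processes identifiable if the binned law determines a member of the class up to merging and relabelling marks within bins. All processes are linear and stationary, with finite rate. We prove that the class with exponential delays and rates in a Borel set $B$ is identifiable exactly when no element of $B$ is a sum of two or more elements of $B$. For $B=[\beta_-,\beta_+]$ the condition is $\beta_+<2\beta_-$, and the constant $2$ remains sharp within the class considered in \cite{Davis}. The class with Omori delays and bounded parameters is always identifiable. The positive results need neither separability, nor continuity in the marks, nor bounded productivity. They hold for every fixed $K\geq1$.

Within the identifiable classes we draw two conclusions. If the marks are real with a known strictly increasing distribution function, and productivity increases strictly with the mark, then event times alone determine the whole marked model. If every bin receives immigrants, then the binned process is a $K$-variate Hawkes process only when the excitation of each bin depends on the parent's mark through its bin alone. Finally, we show that a restriction on the delays cannot be avoided. Without one, the temporal ETAS model does not determine the law of its own family trees, even when all magnitudes are observed.

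Section \ref{sec:notation} sets up the model and Section \ref{sec:results} states the results. Section \ref{sec:example} gives an explicit second mechanism for the process simulated in \cite{Davis}, and Section \ref{sec:conclusion} concludes. Full proofs of the theorems are in the appendices.

\section{Introduction to Marked Hawkes Processes and Binning}\label{sec:notation}
Let $\M$ be a complete separable metric space (CSMS), partitioned into Borel sets $A_1,\dots,A_K$ called bins. A \emph{model} consists of these, a measure $\nu$ on $\M$ and a nonnegative kernel $h(m;t,dm')$, $t>0$. Its conditional intensity is
\[
\lambda(t,dm'|\HH_t)=\nu(dm')+\sum_{\ell:\,t_\ell<t}h(m_\ell;t-t_\ell,dm').
\]
Write $Q(m,dm')=\int_0^\infty h(m;t,dm')\,dt$. The \emph{productivity} of a mark is $\xi(m)=Q(m,\M)$. Events of generation $n$ occur at rate $\nu Q^n(\M)$, and we put $\bar\nu=\sum_{n\geq0}\nu Q^n$. Every model is assumed to satisfy
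\begin{itemize}
\item[A1.] $0<\bar\nu(\M)<\infty$;
\item[A2.] $\sum_{n\geq 0}Q^n(m,\M)<\infty$ for every $m\in\M$.
\end{itemize}

We use the stationary version given by the cluster construction \cite{Oakes}. Immigrants form a Poisson process on $\R\times\M$ with intensity $dt\,\nu(dm)$. Each event with mark $m$ independently has a Poisson process of children, with intensity $h(m;s,dm')\,ds$ at delay $s$. The \emph{cluster} of an event consists of the event and all its descendants. It is finite by A2. The \emph{binned process} records only the time and the bin of each event. It is ergodic, so one infinite record determines its law.

For measurable $z:\R\times\M\to[0,1]$, let $G_m(t)$ be the expected product of $z$ over the cluster of an event at $(t,m)$. Then
\begin{equation}\label{eq:G}
G_m(t)=z(t,m)\exp\Big\{\int_0^\infty\!\!\int_\M\big(G_{m'}(t+s)-1\big)\,h(m;s,dm')\,ds\Big\},
\end{equation}
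and the probability generating functional of the stationary process is
\begin{equation}\label{eq:pgfl}
\exp\Big\{\int_\R\int_\M\big(G_m(t)-1\big)\,\nu(dm)\,dt\Big\}.
\end{equation}
Equation \eqref{eq:G} has only one solution with values in $[0,1]$. Indeed, by induction two such solutions differ by at most $Q^n(m,\M)$, which tends to zero.

Let $\{g_\beta\}_{\beta\in B}$ be a Borel family of probability densities on $(0,\infty)$, extended by zero to $\R$. A model is \emph{over} this family if
\begin{equation}\label{eq:family}
h(m;t,dm')=\int_B g_\beta(t)\,\kappa(m;d\beta,dm')
\end{equation}
for a nonnegative kernel $\kappa$. This includes $h=g_{\beta(m,m')}(t)Q(m,dm')$ with any measurable function $\beta(m,m')$. In \cite[Equation (9)]{Davis}, $\M$ is compact, $\beta$ is a continuous function of the parent's mark, and $Q$ has a density that is a mixture of products of continuous functions. We treat the three kernel shapes mentioned there.
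\begin{itemize}
\item[D1.] Exponential densities $e_\beta(t)=\beta e^{-\beta t}$, with rates in a Borel set $B\subset(0,\infty)$.
\item[D2.] Omori densities $(p-1)c^{p-1}(t+c)^{-p}$, with $0<c\leq c_+$ and $1<p\leq p_+$.
\item[D3.] Gamma densities $\beta^{k+1}t^ke^{-\beta t}/k!$, with integers $0\leq k\leq k_+$ and rates in a compact subset of $(0,\infty)$.
\end{itemize}

Some features of a model are plainly invisible after binning, such as the names of the marks in a bin. A \emph{lumping} from one model to another, $(\M^*,\{A_i^*\},\nu^*,h^*)$, is a measurable map $\phi:\M\to\M^*$ such that, for all $i$, $m$ and $t$,
\[
\phi(A_i)\subset A_i^*,\qquad \phi_*\nu=\nu^*,\qquad \phi_*h(m;t,\cdot)=h^*(\phi(m);t,\cdot).
\]
Here $\phi_*$ denotes the image measure, and $\M^*$ may be any subset of a CSMS. This is the analogue of strong lumping of Markov chains \cite{Kemeny}. Two models are \emph{equivalent} if they have lumpings to a common model.

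By the mapping theorem for Poisson processes, a lumping carries one cluster construction to the other. Equivalent models therefore have the same law of family trees labelled with times and bins, and in particular the same binned law. Also $\phi_*\bar\nu=\bar\nu^*$ and $Q^n(m,\M)=(Q^*)^n(\phi(m),\M^*)$. Hence the distribution of $Q^n(\cdot,\M)$ under $\nu$ is the same for equivalent models.

\section{Results}\label{sec:results}
We begin with the smallest configuration in which two family trees can be confused. We then show that a model is identifiable when this confusion is excluded, and that for exponential delays the exclusion is necessary.

\subsection{The special case of two descendants}
\begin{example}\label{ex:two}
An event at time $0$ has two descendants, at times $s<t$. If both are its children, with exponential delays of rates $\beta_1$ and $\beta_2$, their density is proportional to
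\[
e^{-\beta_1s}e^{-\beta_2t}=e^{-(\beta_1+\beta_2)s}\,e^{-\beta_2(t-s)}.
\]
The right side describes a child with rate $\beta_1+\beta_2$ followed by a grandchild with rate $\beta_2$. When the rate $\beta_1+\beta_2$ is allowed, siblings can thus imitate a parent and child.
\end{example}

Borrowing a term from Poincar\'e's theory of normal forms, we call a set of rates \emph{resonant} if it contains $\beta_0,\beta_1,\dots,\beta_d$ with $d\geq2$ and
\begin{equation}\label{eq:res}
\beta_0=\beta_1+\dots+\beta_d.
\end{equation}
Repetitions are allowed. The general form of Example \ref{ex:two} uses the operator $E_\beta F(t)=\int_0^\infty e_\beta(s)F(t+s)\,ds$.

\begin{lemma}\label{lem:product}
If \eqref{eq:res} holds and $F_1,\dots,F_d$ are bounded and measurable, then
\[
\prod_{i=1}^dE_{\beta_i}F_i=E_{\beta_0}\Big[\sum_{i=1}^d\frac{\beta_i}{\beta_0}F_i\prod_{j\neq i}E_{\beta_j}F_j\Big].
\]
\end{lemma}
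\begin{proof}
The left side is an expectation over $d$ independent exponential clocks. The first to ring does so at rate $\beta_0$, and it is clock $i$ with probability $\beta_i/\beta_0$. The other clocks then start afresh.
\end{proof}

\subsection{Identifiability}
\begin{theorem}[Identifiability]\label{thm:ident}
Let the delay family be D2, or let it be D1 or D3 with a non-resonant set of rates. Fix $K\geq1$. Two models over this family, each with $K$ bins, have the same binned law if and only if they are equivalent.
\end{theorem}

\begin{proof}[Proof Sketch]
The binned law determines the $\nu$-mixture of the binned cluster laws. The descendants of an event form a Poisson collection of branches, one for each child, and the main task is to separate these branches. For exponential delays we move a set of points far into the future. Its density decays at a single rate if the set is one branch, and at a sum of rates if it meets several. For Omori delays we show that widely spaced translates of mixtures of the densities are linearly independent.

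Separation gives all moments of the Poisson intensity of the branches. It follows that a mixture of cluster laws determines its mixing measure. Applying this to the immigrants, and then to the children of each mark, shows that replacing a mark by its cluster law is a lumping. The details are in Appendix \ref{app:ident}.
\end{proof}

The ambiguity left by Theorem \ref{thm:ident} disappears under a normalisation that is natural for magnitudes.

\begin{corollary}[Recovery from event times]\label{cor:recover}
Take two models over a family as in Theorem \ref{thm:ident}, on the same closed interval $\M\subset\R$, possibly unbounded. Suppose that both productivities are strictly increasing, and that both stationary mark laws $\bar\nu/\bar\nu(\M)$ and $\bar\nu'/\bar\nu'(\M)$ have the same strictly increasing distribution function $F$. If the event times have the same law, then $\nu=\nu'$, and $h(m;\cdot,\cdot)=h'(m;\cdot,\cdot)$ for $\bar\nu$-almost every $m$.
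\end{corollary}
\begin{proof}
Apply the theorem with $K=1$. Let $\phi,\phi'$ be the lumpings, with $\M^*=\phi(\M)\cup\phi'(\M)$, and let $H$ be the distribution function of $\xi^*$ under the normalisation of $\bar\nu^*$. Strict monotonicity gives $H(\xi(m))=F(m)=H(\xi'(m))$. So $\zeta=F^{-1}\circ H\circ\xi^*$ is a left inverse of both $\phi$ and $\phi'$. Hence $\nu=\zeta_*\nu^*=\nu'$, and likewise $\bar\nu=\bar\nu'$.

Since $\bar\nu^*=\phi_*\bar\nu$, the map $\phi\circ\zeta$ is the identity $\bar\nu^*$-almost everywhere. Thus $\phi(m)=\phi(\zeta(\phi'(m)))=\phi'(m)$ for almost every $m$. For these $m$ both kernels equal $\zeta_*h^*(\phi(m);t,\cdot)$.
\end{proof}

For example, suppose that magnitudes follow a known Gutenberg--Richter law overall, that larger earthquakes are strictly more productive, and that the delays belong to D2. The occurrence times then determine how the number, the timing and the magnitudes of direct aftershocks depend on the magnitude of the parent. In particular, they decide whether the process is mark separable.

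Theorem \ref{thm:ident} also tells us when a multivariate representation is exact.

\begin{corollary}[Exact representations]\label{cor:exact}
Take a model over a family as in Theorem \ref{thm:ident}, with $\nu(A_j)>0$ for every $j$. Its binned process has the law of a subcritical $K$-variate Hawkes process, with any nonnegative integrable kernels, if and only if there are functions $h_{ij}$ such that, for all $i$ and $j$,
\begin{equation}\label{eq:step}
h(m;\cdot,A_i)=h_{ij}\qquad\text{for $\bar\nu$-almost every }m\in A_j.
\end{equation}
\end{corollary}
\begin{proof}
If \eqref{eq:step} holds, then almost surely no event has an exceptional mark, and the bins follow the cluster construction with kernels $h_{ij}$. It is subcritical by A1, because every $\nu(A_j)$ is positive.

Conversely, let the $K$-variate process have kernels $h_{ij}$ and productivities $\xi_j$. By Lemma \ref{lem:cluster} its background rates are $\nu(A_j)$, and comparing clusters with exactly two points gives
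\[
\nu(A_j)\,e^{-\xi_j-\xi_i}h_{ij}(t)=\int_{A_j}\nu(dm)\int_{A_i}e^{-\xi(m)-\xi(m')}h(m;t,dm')
\]
for almost every $t$. So $h_{ij}$ is a finite nonnegative mixture of the $g_\beta$, and the $K$-variate process is itself a model over the family. Theorem \ref{thm:ident} gives lumpings $\phi$ and $\phi'$ of the two models. The measure $\phi_*\bar\nu$ is carried by $\phi'(1),\dots,\phi'(K)$, which lie in different bins. Hence $\phi(m)=\phi'(j)$ for almost every $m\in A_j$, and \eqref{eq:step} follows.
\end{proof}

\subsection{Non-identifiability}
Example \ref{ex:two} concerns one configuration and a single term of its density. The next theorem shows that every resonance extends to an exact coincidence between the laws of two processes.

\begin{theorem}[Resonance]\label{thm:res}
Let $B$ be a resonant Borel set of rates, and fix $K\geq1$.
\begin{itemize}
\item[(a)] There are two models over the exponential family D1, with compact mark space and bounded productivity, that have the same binned law but different rates $\nu Q(\M)$ of first-generation events. In particular, they are not equivalent.
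\item[(b)] If $B$ contains $\beta$ and $2\beta$, then there are two inequivalent models over D1 with the same binned law that are both of the form of \cite[Equation (9)]{Davis}. In particular, their rates depend only on the parent's mark.
\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch]
Give the offspring a smooth productivity density. Lemma \ref{lem:product} and integration by parts express $d$ sibling clusters as one cluster with rate $\beta_0$ and a signed mark density. Adding a positive constant makes this an admissible offspring intensity. The function $m\mapsto G_m$ then satisfies a linear partial differential equation $\DD G=0$, where $\DD$ does not depend on the test function. Perturbing the immigrant density by an element of the range of the adjoint of $\DD$ leaves \eqref{eq:pgfl} unchanged. See Appendix \ref{app:res}.
\end{proof}

Theorems \ref{thm:ident} and \ref{thm:res} together show that the class of models over D1 is identifiable if and only if $B$ is non-resonant. For $B=[\beta_-,\beta_+]$, this class and its subclass from \cite{Davis} are both identifiable if and only if $\beta_+<2\beta_-$.

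Theorem \ref{thm:ident} compares two models over the same family. One might hope that a standard model would remain identifiable against all competitors. Our last theorem shows that it does not. Call a model \emph{strictly subcritical} if A1 and A2 still hold after $h$ is multiplied by some constant greater than one.

\begin{theorem}[Hidden marks]\label{thm:hidden}
Let $(\nu,h)$ be a strictly subcritical model such that
\begin{equation}\label{eq:dom}
h(m;t,dm')\geq\delta\,e_\beta(t)\,f(dm')\qquad\text{for all }m,t,
\end{equation}
for some $\delta,\beta>0$ and some probability measure $f$. Then there is a model on $\M\times[-1,1]\times[0,1]$ with the following properties.
\begin{itemize}
\item[(a)] Erasing the two new coordinates gives a marked process with exactly the law of the original one.
\item[(b)] The mark $(m,w,s)$ has productivity $\xi(m)+\theta w+\theta^2s/2$, for some $\theta>0$.
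\item[(c)] Immigrants occur at the original rate, and first-generation events occur at a strictly higher rate.
\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch]
We perturb the kernel by terms with rates $\beta$ and $2\beta$, chosen so that the new coordinates multiply $G_m$ by $\exp(wu-su^2/2)$ for some function $u$. When $(w,s)$ is the position and time of a Brownian motion at a bounded stopping time, this factor has mean one whatever $u$ is. Appendix \ref{app:hidden} gives the construction.
\end{proof}

\begin{remark}
The temporal ETAS model with branching ratio below one satisfies the hypotheses, since its productivity is bounded below and an Omori density dominates a multiple of $e^{-t}$. So does every subcritical $K$-variate Hawkes process with positive exponential or Omori kernels. For the latter, Theorem \ref{thm:hidden} gives a marked process that violates \eqref{eq:step} and still has an exact multivariate representation. Thus Corollary \ref{cor:exact} also needs a condition on the delays. The change in (c) comes from a small perturbation, and we make no claim about its size.
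\end{remark}

\section{A worked example}\label{sec:example}
For an exponential kernel an explicit construction gives a sizeable discrepancy. Consider the unmarked Hawkes process with background rate $\lambda_0$ and kernel $n\,e_\beta$, where $0<n<1$. The exponential mixing below was suggested by the gamma laws in the Cox representation of \cite{Petrillo}. The directing measure there has unbounded mass, whereas our productivities are bounded.

Fix $R>0$, and take marks $(a,x)\in[0,1]\times[0,R]$. Let $\varpi$ be the law of $(\one\{X>R\},\min(X,R))$, where $X$ is a standard exponential variable, and put $\nu=\lambda_0\varpi$. Write $\alpha(s)=1-e^{-\beta s}$. An event with mark $(a,x)$ has two kinds of children at delay $s$:
\begin{itemize}
\item children with intensity $a\,n\,e_\beta(s)$ and marks drawn from $\varpi$;
\item children with intensity $x\,n\,e_\beta(s)e^{n\alpha(s)}$ and mark $(\alpha(s),0)$.
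\end{itemize}
The operator $Q$ maps every bounded function into the span of $a$ and $x$, and
\[
Qa=ne^{-R}a+\frac{1-(1-n)e^n}{n}\,x,\qquad Qx=n(1-e^{-R})\,a.
\]
Its spectral radius $\rho$ is therefore the positive root of
\[
\rho^2=ne^{-R}\rho+(1-e^{-R})\big(1-(1-n)e^n\big).
\]
Since $e^n>1+n$, we have $\rho<n$, so A1 and A2 hold.

To compare the event times, let $z=z(t)$. Let $G=zP$ solve \eqref{eq:G} for the unmarked process, where $P=e^{n(U-1)}$ and $U=E_\beta G$. The derivative of $s\mapsto e^{-\beta s}U(t+s)$ is $-e_\beta(s)G(t+s)$ almost everywhere. Integrating the derivative of $\exp\{n-ne^{-\beta s}U(t+s)\}$ over $s>0$, and subtracting the case $z\equiv1$, gives
\[
1-\frac1{P(t)}=\int_0^\infty n\,e_\beta(s)e^{n\alpha(s)}\big(z(t+s)P(t+s)^{\alpha(s)}-1\big)\,ds.
\]
Put $G_{a,x}=zP^ae^{x(1-1/P)}$, which lies in $[0,1]$. Then
\[
\int G_{a,x}\,d\varpi=z\Big(\int_0^Re^{-x/P}dx+Pe^{-R/P}\Big)=zP=G.
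\]
The last two displays show that $G_{a,x}$ solves \eqref{eq:G} for the marked model. By \eqref{eq:pgfl}, the event times of the two models have the same law.

The process simulated in \cite{Davis} has $\lambda_0=1$, $\beta=2$ and $n=1/2$. With $R=3$, the marked model has spectral radius about $0.421$ instead of $0.5$. An immigrant has on average
\[
ne^{-R}+(e^n-1)(1-e^{-R})\approx0.641
\]
children instead of $0.5$, and it has on average one descendant in both models. Thus the same catalogue is explained exactly with either $50\%$ or about $64\%$ of the triggered events being direct offspring of immigrants.

\section{Conclusion}\label{sec:conclusion}
Whether a marked Hawkes process is identifiable after binning depends on the family of delays. For the families classified here it does not depend on the number of bins. Omori delays with bounded parameters and non-resonant exponential delays give identifiability up to equivalence. Every resonance among exponential rates destroys it. With unrestricted delays and hidden marks, conclusions about direct and indirect triggering in the temporal ETAS model rest on assumptions that the catalogue cannot test.

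Two problems remain. First, our results concern laws and give no rates of estimation. Recovering a productivity distribution resembles unmixing a Poisson mixture, so we expect slow rates for the full kernel. Second, Theorem \ref{thm:hidden} does not describe the full range of first-generation rates compatible with a given law. Sharp bounds would show how much of the usual interpretation survives hidden marks.

\appendix

\section{Proof of Theorem \ref{thm:ident}}\label{app:ident}
Section \ref{sec:notation} showed that equivalent models have the same binned law, so we prove the converse.

For an event at time $0$ with mark $m$, let $\pi(m)$ be the law of its binned cluster. This defines a Borel map from $\M$ to the Polish space of probability measures on finite configurations. Let $D_m$ be the binned cluster without its root. A \emph{branch} is the binned cluster of a child of the root. The branches form a Poisson process whose intensity $L_m$, a measure on nonempty finite configurations, has mass $\xi(m)$. Their superposition is $D_m$.

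We use the uniqueness of the KLM measure \cite[Theorem 10.2.V]{DVJ}: if a boundedly finite point process is the superposition of a Poisson process of nonempty configurations, then its law determines the intensity of that Poisson process.

\begin{lemma}\label{lem:cluster}
In any model, the binned law determines $\int\pi(m)\,\nu(dm)$, and $\pi(m)$ determines $L_m$.
\end{lemma}
\begin{proof}
The second claim is the uniqueness statement applied to $D_m$. For the first, the binned law determines the intensity of the Poisson process of binned clusters of immigrants. Restrict it to configurations whose first point lies in $[0,1)$, and translate that point to $0$. The first point of a cluster is its root, so the result is $\int\pi(m)\,\nu(dm)$.
\end{proof}

\subsection{Densities of clusters}
Let $I$ be a finite set of positive integers, and let $x=(t_v,i_v)_{v\in I}$ consist of distinct positive times and bin labels. For a tree $\tau$ on $I\cup\{0\}$ rooted at $0$, write $v^-$ for the parent of $v$. With $t_0=0$ and $m_0=m$, set
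\[
w_{m,\tau}(x)=\int\prod_{v\in I}g_{\beta_v}(t_v-t_{v^-})\,\one\{m_v\in A_{i_v}\}\,e^{-\xi(m_v)}\,\kappa(m_{v^-};d\beta_v,dm_v).
\]
Let $j_m(x)$ be the sum of $w_{m,\tau}(x)$ over all trees, and let $\ell_m(x)$ be the sum over the trees whose root has exactly one child. Splitting a tree into its branches gives
\begin{equation}\label{eq:partition}
j_m(x)=\sum_{\PP}\prod_{J\in\PP}\ell_m(x_J),
\end{equation}
where $\PP$ runs over the partitions of $I$. For $I=\emptyset$ both sides are $1$. By the Poisson formula and induction on $n$, the $n$-point part of $L_m$ has symmetric density $\ell_m/n!$, and that of the law of $D_m$ has symmetric density $e^{-\xi(m)}j_m/n!$.

Let $\SM$ be the set of finite signed measures $\eta$ on $\M$ with $\int\xi^d\,d|\eta|<\infty$ for all $d$. For $\eta\in\SM$ and fixed bin labels,
\begin{equation}\label{eq:W}
\int w_{m,\tau}(x)\,\eta(dm)=W_\tau\big((t_v-t_{v^-})_{v\in I}\big),\quad
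W_\tau(s)=\int_{B^I}\prod_{v\in I}g_{\beta_v}(s_v)\,\sigma_\tau(d\beta),
\end{equation}
where $\sigma_\tau$ is a signed measure. It is finite, as one sees by integrating from the leaves towards the root and using $e^{-\xi}\xi^d\leq d!$.

In each of D1--D3 the densities are continuous on $(0,\infty)$ and satisfy $g_\beta(t)\leq C/t$ uniformly in $\beta$. So \eqref{eq:W} converges absolutely and is continuous where the times are distinct. For the same reason $\ell_m(x)\leq C(x)\xi(m)$, and hence $\ell_m(x)\eta(dm)$ again belongs to $\SM$.

\subsection{Separating the branches}
\begin{lemma}\label{lem:sep}
Assume the hypotheses of Theorem \ref{thm:ident}. Fix $I$ and $\eta\in\SM$, and suppose that $\int j_m(x)\,\eta(dm)=0$ for all $x$. Then for every partition $\PP$ of $I$,
\[
T_\PP(x):=\int\prod_{J\in\PP}\ell_m(x_J)\,\eta(dm)=0\qquad\text{for all }x.
\]
\end{lemma}

\begin{proof}[Proof for D1 and D3]
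We treat D1 first. We use induction on $|I|$, simultaneously for all $\eta$. The case $I=\emptyset$ is the hypothesis itself.

Suppose that some $T_\PP$ is not identically zero. Among all blocks of all such partitions choose a largest one, $J$. Partitions with a block strictly containing $J$ contribute nothing, so \eqref{eq:partition} gives
\begin{equation}\label{eq:split}
\int\ell_m(x_J)\,j_m(x_{I\setminus J})\,\eta(dm)=-\sum_{\PP\text{ splits }J}T_\PP(x).
\end{equation}
Here $\PP$ splits $J$ if at least two of its blocks meet $J$.

Fix $x$, and translate the times in $J$ together so that the earliest is $r$. In $\ell_m(x_J)$ the earliest point must be the child of the root, and no other edge changes length with $r$. The left side of \eqref{eq:split} is therefore
\[
F(r)=\int_B\beta e^{-\beta r}\,\sigma(d\beta),\qquad r>0,
\]
for a finite signed measure $\sigma$.

Choose $r_0>0$ larger than all times in $I\setminus J$, and let $r=r_0+s$ with $s\geq0$. Consider a tree that contributes to the right side of \eqref{eq:split}. No vertex of $J$ has a child outside $J$, because children are later than their parents. At least two branches meet $J$, so there are $d\geq2$ edges entering $J$ from outside, say at $v_1,\dots,v_d$. Only these edges change length with $s$. The integrand of the tree is thus its value at $s=0$ multiplied by
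\[
\exp\{-s(\beta_{v_1}+\dots+\beta_{v_d})\}.
\]
Hence the right side equals $\int e^{-sb}\sigma'(db)$ for a finite signed measure $\sigma'$, and $|\sigma'|(B)=0$ by non-resonance. Uniqueness of Laplace transforms gives $\beta e^{-\beta r_0}\sigma(d\beta)=\sigma'(d\beta)$. These two measures are mutually singular, so both vanish. Thus $F(r)=0$ for all $r>0$.

The left side of \eqref{eq:split} therefore vanishes identically. For each $x_J$, the induction hypothesis now applies to $I\setminus J$ and the measure $\ell_m(x_J)\eta(dm)$. It gives $T_\PP\equiv0$ for every $\PP$ having $J$ as a block, which contradicts the choice of $J$.

For D3, the exponentials on both sides acquire polynomial factors in $s$ of bounded degree. Both sides are then Laplace transforms of compactly supported distributions. One is supported in the set of rates, and the other in the set of sums of between $2$ and $|I|$ rates. These compact sets are disjoint, so $F$ vanishes on $[r_0,\infty)$. By analyticity it vanishes on $(0,\infty)$, and the proof ends as before.
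\end{proof}

\begin{proof}[Proof for D2]
Call $\gamma=\int g_\beta\,\sigma(d\beta)$ a signed mixture if $\sigma$ is a finite signed measure. Put $\Delta=c_++2$ and $q=p_+-1$.

\emph{Claim.} Let $t_0<\dots<t_k$ have gaps of at least $\Delta$, and let $\gamma_0,\dots,\gamma_k$ be signed mixtures with $\sum_u\gamma_u(t-t_u)=0$ for all large $t$. Then every $\gamma_u$ is zero.

By the gamma integral, for $t>0$,
\[
\gamma_u(t)=\int_0^\infty e^{-ty}\varphi_u(y)\,dy,\qquad
\varphi_u(y)=\int\frac{(p-1)c^{p-1}}{\Gamma(p)}\,y^{p-1}e^{-cy}\,\sigma_u(dc,dp).
\]
The function $\varphi_u$ extends continuously to the closed upper half-plane, is holomorphic in its interior, and satisfies
\[
|\varphi_u(y)|\leq C(1+|y|)^q\max\big(1,e^{-c_+\operatorname{Re}y}\big).
\]
Uniqueness of Laplace transforms gives $\sum_ue^{t_uy}\varphi_u(y)=0$ for $y>0$. Hence $|\varphi_k(y)|\leq C(1+y)^qe^{-\Delta y}$ for $y>0$. Now consider
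\[
\Phi(y)=e^{(c_++1)y}(y+\mathrm i)^{-q}\varphi_k(y).
\]
It has at most exponential growth, is bounded on the imaginary axis, and satisfies $|\Phi(y)|\leq Ce^{-|y|}$ on both halves of the real axis. By the Phragm\'en--Lindel\"of principle in each quadrant, $\Phi$ is bounded. A bounded holomorphic function on the half-plane that is not identically zero satisfies $\int_\R(1+y^2)^{-1}\log|\Phi(y)|\,dy>-\infty$ \cite[Chapter III]{Koosis}. Our bound violates this, so $\varphi_k=0$ and $\gamma_k=0$. Repeating the argument for $k-1,\dots,0$ proves the claim.

Take $I=\{1,\dots,n\}$ and times with $t_v-t_{v-1}\geq\Delta$. Only increasing trees, those with $v^-<v$ for all $v$, contribute. By \eqref{eq:W},
\begin{equation}\label{eq:increasing}
\sum_{\tau\text{ increasing}}W_\tau(t_1-t_{1^-},\dots,t_n-t_{n^-})=0.
\end{equation}
We show by induction on $n$ that any identity of this form, with arbitrary finite signed measures $\sigma_\tau$, forces every $W_\tau$ to vanish. For $n=0$ there is nothing to prove.

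Fix $t_1,\dots,t_{n-1}$, and group the terms by the parent $u$ of the leaf $n$. As a function of $t_n-t_u$, each group is a signed mixture. The claim gives
\[
\sum_{\tau:\,n^-=u}W_\tau(t_1-t_{1^-},\dots,t_{n-1}-t_{(n-1)^-},s)=0\qquad\text{for all }s>0.
\]
For fixed $u$ and $s$ this has the form \eqref{eq:increasing} with $n-1$ points, which completes the induction.

Every tree becomes increasing after its vertices are renumbered, and the hypothesis of the lemma is symmetric in the points. So $W_\tau=0$ for all trees and all bin labels. Each $T_\PP$ is a sum of such terms.
\end{proof}

\subsection{Unmixing and construction of the common model}
\begin{lemma}\label{lem:unmix}
Assume the hypotheses of Theorem \ref{thm:ident}. If $\eta$ is a finite signed measure on $\M$ with $\int\pi(m)\,\eta(dm)=0$, then $\pi_*\eta=0$.
\end{lemma}
\begin{proof}
The bin of the root is part of the cluster, so we may assume that $\eta$ is carried by one bin. The measure $e^{-\xi}\eta$ belongs to $\SM$. For every $I$, the hypothesis gives $\int j_m(x)e^{-\xi(m)}\eta(dm)=0$ for almost all $x$, and hence for all $x$ by continuity.

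Let $f$ be a measurable function of a finite configuration with $0\leq f\leq1$. Integrate the conclusion of Lemma \ref{lem:sep} against $f$ in each block and sum over the block sizes. This yields
\[
\int L_m(f)^d\,e^{-\xi(m)}\,\eta(dm)=0,\qquad d\geq0.
\]
Since $L_m(f)\leq\xi(m)$, we may divide by $d!$ and sum over $d$. Replacing $f$ by $1-f$, we obtain $\int e^{-L_m(f)}\eta(dm)=0$ for all such $f$.

Take measurable sets of configurations $\Gamma_1,\dots,\Gamma_k$. The image of $\eta$ under $m\mapsto(L_m(\Gamma_i))_{i\leq k}$ has a Laplace transform that vanishes on $[0,1/k]^k$. By analyticity the transform vanishes on the whole orthant, so this image is zero. By the $\pi$--$\lambda$ theorem, $\eta$ vanishes on the $\sigma$-field generated by $m\mapsto L_m$. On a fixed bin, $\pi(m)$ is a measurable function of $L_m$. Hence $\pi_*\eta=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
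Suppose that the two models have the same binned law. Regard their kernels as one kernel $h$ on the disjoint union $\M\sqcup\M'$, with bins $A_i\sqcup A_i'$. It has the form \eqref{eq:family}. Lemma \ref{lem:cluster} shows that Lemma \ref{lem:unmix} applies to $\eta=\nu-\nu'$, so
\[
\pi_*\nu=\pi_*\nu'=:\nu^*.
\]

Next let $m$ and $\tilde m$ be marks in the union with $\pi(m)=\pi(\tilde m)$. Then $L_m=L_{\tilde m}$ by Lemma \ref{lem:cluster}. Describe a branch by the time $t$ of its first point and its translate by $-t$. In these coordinates $L_m$ is $dt\int\pi(m')\,h(m;t,dm')$. Therefore
\[
\int\pi(m')\,\big[h(m;t,dm')-h(\tilde m;t,dm')\big]=0.
\]
This holds for every $t>0$, because its value on each measurable set is continuous in $t$. Lemma \ref{lem:unmix} now gives $\pi_*h(m;t,\cdot)=\pi_*h(\tilde m;t,\cdot)$.

We may thus define $h^*(\pi(m);t,\cdot)=\pi_*h(m;t,\cdot)$ on $\M^*=\pi(\M\sqcup\M')$. The bins of $\M^*$ are given by the bin of the root.

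It remains to check that $h^*$ is measurable. If a Borel set is a union of fibres of $\pi$, then it and its complement have disjoint analytic images. By Lusin's separation theorem \cite[Theorem 14.7]{Kechris}, a Borel set contains one image and misses the other. So a Borel function that is constant on the fibres of $\pi$ is a measurable function of $\pi$. Hence $h^*$ is measurable in the mark. It is also continuous in $t$, and so it is jointly measurable. The map $\pi$ is therefore a lumping of both models to $(\M^*,\nu^*,h^*)$.
\end{proof}

\section{Proof of Theorem \ref{thm:res}}\label{app:res}
It suffices to treat $K=1$. For larger $K$, attach an independent uniform bin label to every event. So let $z=z(t)$. In both constructions the mark space is the disjoint union of a cube of \emph{small} marks and a cube of \emph{large} marks. Immigrants are large and all children are small. The final step in each uses the mechanism that makes mixtures of normal laws over both mean and variance non-identifiable \cite{Teicher}: the components satisfy a linear differential equation in their parameters.

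\begin{proof}[Proof of (a)]
Take rates in $B$ satisfying \eqref{eq:res}. The small marks are $a\in S=[0,1/(2d)]^d$. Let $\varphi$ be a smooth probability density with compact support in the interior of $S$. For each $i\leq d$, an event with small mark $a$ has a Poisson$(a_i)$ number of children, with delay density $e_{\beta_i}$ and mark density $\varphi$. Its productivity is at most $1/2$. By \eqref{eq:G},
\[
G_a=z\exp\Big\{\sum_ia_i(U_i-1)\Big\},\qquad U_i=E_{\beta_i}\int_S\varphi(a')G_{a'}\,da'.
\]
Thus $U_jG_a=(1+\partial_j)G_a$, where $\partial_j=\partial/\partial a_j$. Lemma \ref{lem:product} and integration by parts give
\[
\prod_{i=1}^dU_i=E_{\beta_0}\int_S\psi(a')G_{a'}\,da',\qquad
\psi=\sum_{i=1}^d\frac{\beta_i}{\beta_0}\Big[\prod_{j\neq i}(1-\partial_j)\Big]\varphi,\qquad\int_S\psi=1.
\]

Choose $C\geq\sup|\psi|$. The large marks are $(a,b)\in[0,1]^{d+1}$. Such an event has the $d$ groups of children described above, with means $a_i$. It also has children with delay density $e_{\beta_0}$ and mark intensity $C+b\psi\geq0$ on $S$. Hence
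\[
G_{a,b}=z\exp\Big\{V+\sum_ia_i(U_i-1)+b\Big(\prod_iU_i-1\Big)\Big\},
\]
where $V$ does not depend on $(a,b)$. The operator
\[
\DD=1+\partial_b-\prod_{i=1}^d(1+\partial_i)
\]
annihilates $G_{a,b}(t)$ for every $z$ and $t$. It also annihilates constants.

Let $\DD^*$ be the formal adjoint of $\DD$. Take a nonzero smooth $\chi\geq0$ with compact support in the open cube, scaled so that $|\DD^*\chi|<1$. Let $\nu_\pm$ have densities $1\pm\DD^*\chi$ on the large marks. Both models satisfy A1 and A2, and
\[
\int(G_{a,b}-1)\,d(\nu_+-\nu_-)=2\int\chi\,\DD(G_{a,b}-1)=0.
\]
By \eqref{eq:pgfl} their event times have the same law.

On the other hand, $\xi(a,b)=\sum_ia_i+b+C|S|$, where $|S|$ is the volume of $S$. So $\DD\xi=1-d$, and
\[
\nu_+Q(\M)-\nu_-Q(\M)=2(1-d)\int\chi\neq0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
The small marks are $a\in S=[0,1/4]^2$. Let $\varphi_1,\varphi_2$ be smooth probability densities with compact support in the interior of $S$, chosen so that the two numbers
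\[
y_i=1+\int_S(a_1+a_2)\varphi_i(a)\,da
\]
differ. The children of a small mark $a$ have delay density $e_\beta$ and mark intensity $a_1\varphi_1+a_2\varphi_2$. Then $G_a=z\exp\{\sum_ia_i(U_i-1)\}$ with $U_i=E_\beta\int\varphi_i(a')G_{a'}\,da'$. As in (a),
\[
U_iU_j=E_{2\beta}\int_S\psi_{ij}(a')G_{a'}\,da',\qquad
\psi_{ij}=\tfrac12\big[(1-\partial_j)\varphi_i+(1-\partial_i)\varphi_j\big],
\]
and $\int\psi_{ij}=1$.

Choose $C\geq\max_{i,j}\sup|\psi_{ij}|$. The large marks are $b=(b_{11},b_{12},b_{22})\in[0,1]^3$. Their children have delay density $e_{2\beta}$ and mark intensity
\[
3C+\sum_{i\leq j}b_{ij}\psi_{ij}=\sum_{i\leq j}\big[b_{ij}(C+\psi_{ij})+(1-b_{ij})C\big]\qquad\text{on }S.
\]
The rate is a continuous function of the parent's mark, and the density of $Q$ is a finite sum of products of nonnegative continuous functions. So the kernel has the form required in \cite{Davis}.

We have $G_b=z\exp\{V+\sum_{i\leq j}b_{ij}(U_iU_j-1)\}$, with $V$ independent of $b$. Write $\partial_{ij}=\partial/\partial b_{ij}$. Because $U_1^2U_2^2=(U_1U_2)^2$, the operator
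\[
\DD=(1+\partial_{11})(1+\partial_{22})-(1+\partial_{12})^2
\]
annihilates $G_b$, and it annihilates constants. With $\chi$ chosen as in (a), the immigrant densities $1\pm\DD^*\chi$ give the same law of event times.

Finally, the expected number of grandchildren of $b$ is
\[
\Lambda(b)=Q^2(b,\M)=\text{const}+b_{11}y_1+b_{22}y_2+\tfrac12b_{12}(y_1+y_2).
\]
Direct calculation gives $\DD(\Lambda^2)=-\tfrac12(y_1-y_2)^2$. So $\int\Lambda^2\,d\nu_+\neq\int\Lambda^2\,d\nu_-$, and the models are not equivalent.
\end{proof}

\section{Proof of Theorem \ref{thm:hidden}}\label{app:hidden}
\begin{proof}
Let $W$ be a standard Brownian motion. Let $S$ be the minimum of its exit time from $(-1,1)$ and an independent uniform variable on $(0,1)$. Write $\varpi$ for the law of $(W_S,S)$ on $[-1,1]\times[0,1]$, and $\omega=(w,s)$ for a point of this rectangle. Optional stopping gives $\E W_S=0$ and
\begin{equation}\label{eq:wald}
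\int e^{wy-sy^2/2}\,\varpi(d\omega)=1\qquad\text{for all }y\in\R.
\end{equation}
On the open rectangle, $\varpi$ has a smooth positive density $q$, the transition density of killed Brownian motion. Take a nonzero smooth $\chi\geq0$ with compact support there, and set
\[
\varphi=\chi/q,\qquad\psi=-(\partial_w\chi)/q,\qquad\theta=\int\varphi\,d\varpi>0.
\]
Both functions are bounded, and $\int\psi\,d\varpi=0$. Define
\[
k(\omega;t,\omega')=(w+\theta s)\,e_\beta(t)\,\varphi(\omega')-\frac s2\,e_{2\beta}(t)\,(\theta\varphi+\psi)(\omega').
\]
The new model has immigration measure $\nu\otimes\varpi$ and kernel
\[
\tilde h(m,\omega;t,dm',d\omega')=\big[h(m;t,dm')+k(\omega;t,\omega')f(dm')\big]\varpi(d\omega').
\]

Since $e_{2\beta}\leq2e_\beta$, for any $\varepsilon\in(0,1)$ we can scale $\chi$ down so that $|k|\leq\varepsilon\delta e_\beta$. By \eqref{eq:dom},
\[
(1-\varepsilon)\,h\otimes\varpi\leq\tilde h\leq(1+\varepsilon)\,h\otimes\varpi.
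\]
So $\tilde h$ is nonnegative, and strict subcriticality gives A1 and A2 for small $\varepsilon$. The total mass of $\tilde h$ is
\[
\xi(m)+\theta(w+\theta s)-\theta^2s/2,
\]
which is (b). Integrating against $\nu\otimes\varpi$ shows that the first-generation rate increases by $\nu(\M)\theta^2\,\E S/2>0$. This is (c).

To prove (a), let $z=z(t,m)$ ignore the new coordinates, and let $\tilde G_{m,\omega}$ solve \eqref{eq:G} for the new model. Put $\bar G_m=\int\tilde G_{m,\omega}\,\varpi(d\omega)$ and
\[
F=\iint\varphi\,\tilde G\,d\varpi\,df,\qquad F_1=\iint(\theta\varphi+\psi)\,\tilde G\,d\varpi\,df.
\]
These are bounded functions of $t$. Equation \eqref{eq:G} reads
\begin{equation}\label{eq:factor}
\tilde G_{m,\omega}=R_m\,e^{wu-sv/2},\qquad u=E_\beta F-\theta,\qquad v=E_{2\beta}F_1-\theta^2-2\theta u,
\end{equation}
where
\[
R_m(t)=z(t,m)\exp\Big\{\int_0^\infty\!\!\int_\M\big(\bar G_{m'}(t+r)-1\big)\,h(m;r,dm')\,dr\Big\}.
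\]

By \eqref{eq:factor}, $\partial_w\tilde G=u\tilde G$. Integration by parts in $w$ therefore gives $\int\psi\tilde G\,d\varpi=u\int\varphi\tilde G\,d\varpi$. Hence $F_1=(\theta+u)F=F\,E_\beta F$. Lemma \ref{lem:product} with $d=2$ yields
\[
E_{2\beta}F_1=(E_\beta F)^2=(u+\theta)^2,
\]
so that $v=u^2$.

Averaging \eqref{eq:factor} over $\omega$ and using \eqref{eq:wald}, we get $\bar G_m=R_m$. Thus $\bar G$ is a $[0,1]$-valued solution of \eqref{eq:G} for the original model, and $\bar G=G$ by uniqueness. The functionals \eqref{eq:pgfl} of the two models then agree for every $z(t,m)$, which proves (a).
\end{proof}

\end{document}
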